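\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Dlog}{\ensuremath{\Delta^p_2[\log n]}}
\newcommand{\NPPP}{\ensuremath{\mathrm{NP}^{\mathrm{PP}}}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}

\title{Short Hardness Proofs for Optimal Choices\\ in DPLL and Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The search tree that DPLL builds on an unsatisfiable formula depends on
the variables selected for branching. Liberatore proved that
recognizing an optimal first variable is \Dlog-hard, and that it is
\NPPP-hard when branching is confined to a given set of variables. We
give short proofs of both results. The first is a reduction from a
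hitting set problem. It needs no exponentially hard formulae, and its
instances have search trees of linear size. The same instances give
\Dlog-hardness for plain backtracking, and for the choice of the first
pair of clauses in regular resolution when size is counted in
resolution steps. The second proof is a count of leaves, which shows
that the restricted-branching problem is in fact PSPACE-complete.
\end{abstract}

\section{Introduction}

DPLL \cite{dll} decides satisfiability by splitting on a variable and
simplifying the two resulting formulae. Resolution \cite{rob} does so
by deriving new clauses from pairs of old ones. Neither method says
which variable or pair should come next, and the length of a run can
depend heavily on this decision. It is therefore natural to ask how
hard it is to recognize a best decision.

For DPLL, Liberatore first showed that this problem is NP-hard and
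coNP-hard \cite{lib00}. The main result of his later paper \cite{lib06}
raises the bound to \Dlog, for both DPLL and backtracking, and to
\NPPP\ when only some variables may be used for branching. The \Dlog\
proof takes formulae that require exponential search trees \cite{urq},
nests them by means of two operations whose effect on optimal trees has
to be determined, and then simulates backtracking within DPLL.

We show that none of these ingredients is needed. A family of sets can
be written as a formula whose optimal DPLL trees have as many nodes as
its minimum hitting sets have elements. An element is an optimal first
variable exactly when it lies in a minimum hitting set, and the proof
looks at only one branch of the tree. The formula is a variant of an
encoding by Alekhnovich, Buss, Moran, and Pitassi \cite{abmp}. The
hardness of the question about hitting sets is known \cite{hsv}, but we
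include its short proof, so that our only starting point is the theorem
of Wagner from which \cite{lib06} also starts. The same formula handles
backtracking and regular resolution.

For restricted branching, a similar formula turns the winning
strategies of a quantified Boolean formula into optimal search trees.
This gives PSPACE-completeness, and hence \NPPP-hardness.

Section~\ref{prelim} contains the definitions and two lemmas.
Section~\ref{dpll} treats DPLL and backtracking,
Section~\ref{restricted} restricted branching, and
Section~\ref{resolution} regular resolution. Section~\ref{conclusions}
compares the proofs with earlier work and says what they leave open.

\section{Preliminaries}
\label{prelim}

A formula is a set of clauses, and $\Var(F)$ is the set of variables of
$F$. An assignment $\rho$ is a consistent set of literals, and may be
partial. The formula $F|\rho$ results from $F$ by deleting the clauses
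that $\rho$ satisfies and the literals that it falsifies.

A tree is either an unlabeled leaf or a triple $(x\ T_1\ T_2)$, where
$x$ is a variable that does not occur in the trees $T_1$ and $T_2$.
Going to $T_1$ sets $x$ to false, and going to $T_2$ sets it to true,
so every leaf carries an assignment. The \emph{size} of a tree is its
number of labeled nodes, which is one less than its number of leaves.

\subsection{Backtracking and DPLL}

\emph{Unit propagation} makes the literal of a one-literal clause true.
The \emph{monotone literal rule} makes a literal true if its negation
does not occur. Let $D(F)$ be the result of applying these rules to $F$
as long as possible. We use the search trees of \cite{lib06}.

\begin{definition}
A backtracking search tree (BST) of $F$ is a leaf if $F$ contains the
empty clause. Otherwise it is a tree $(x\ T_1\ T_2)$ in which
$x\in\Var(F)$ and $T_1,T_2$ are BSTs of $F|\{\neg x\}$ and $F|\{x\}$.

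A DPLL search tree (DST) of $F$ is a leaf if $D(F)$ contains the empty
clause. Otherwise it is a tree $(x\ T_1\ T_2)$ in which
$x\in\Var(D(F))$ and $T_1,T_2$ are DSTs of $D(F|\{\neg x\})$ and
$D(F|\{x\})$.
\end{definition}

A search tree is \emph{optimal} if it has minimum size. Under
\emph{restricted branching}, a set $B$ of variables is given with $F$,
and all trees must take their labels from $B$.

Call $\rho$ a \emph{conflict} of $F$ if unit propagation derives the
empty clause from $F|\rho$. Call $\sigma$ \emph{stable} for $F$ if every
clause of $F|\sigma$ has at least two literals. Then
\begin{equation}
\label{stable}
\rho\text{ is a conflict}
\iff
\text{no stable assignment contains }\rho .
\end{equation}
Indeed, a propagation that ends without the empty clause ends in a
stable assignment. Conversely, a stable $\sigma\supseteq\rho$ satisfies
every clause in which $\rho$ leaves fewer than two literals unassigned.
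Propagation from $\rho$ therefore stays inside $\sigma$ and falsifies no
clause. By (\ref{stable}), every extension of a conflict is a conflict.

A \emph{conflict tree} is a tree whose leaves all carry conflicts. The
following routine lemma lets us ignore the monotone literal rule.

\begin{lemma}
\label{conflict}
With or without restricted branching, the optimal DSTs of $F$ are
exactly its smallest conflict trees.
\end{lemma}

\begin{proof}
(a) \emph{A conflict tree of $D(F)$ is a conflict tree of $F$.} An
assignment that is stable for $F$ remains stable while $D(F)$ is
computed: it already contains each propagated literal, and the monotone
literal rule only deletes clauses. Now apply (\ref{stable}).

(b) \emph{A smallest conflict tree of $F$ has its labels in
$\Var(D(F))$, and is a smallest conflict tree of $D(F)$.} Write
$D(F)=F|\delta$, where $\delta$ assigns exactly the variables outside
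$\Var(D(F))$. Bypass every node labeled by such a variable, keeping the
subtree that $\delta$ selects. Since extensions of conflicts are
conflicts, the result is a conflict tree of $D(F)$. By (a) and
minimality, no node was bypassed and $D(F)$ has no smaller conflict
tree.

By induction on the tree, (a) shows that every DST is a conflict tree.
The two subtrees of a smallest conflict tree with root $x$ are smallest
conflict trees of $F|\{\neg x\}$ and $F|\{x\}$. So (b) shows, again by
induction, that every smallest conflict tree is a DST. For the base
cases, (a) and (b) show that a single leaf is a conflict tree of $F$
exactly when $D(F)$ contains the empty clause.
\end{proof}

\subsection{Resolution}

A resolution step on $x$ derives $\gamma\vee\gamma'$ from
$\gamma\vee x$ and $\gamma'\vee\neg x$. A refutation of $F$ is a DAG of
such steps whose leaves are clauses of $F$ and whose only root is the
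empty clause. It is \emph{regular} if no path has two steps on the same
variable. Its size is the number of steps.

\subsection{The Problems}

We keep the names used in \cite{lib06}.

\begin{description}
\item[OBV] (optimal branching variable). Given $F$ and a variable $x$,
decide whether some optimal search tree of $F$ has root $x$.
\item[OTS] (optimal tree size). Given $F$ and a binary integer $k$,
decide whether some search tree of $F$ has size at most $k$.
\item[ORP] (optimal resolution pair). Given $F$ and two of its clauses,
decide whether some smallest regular refutation of $F$ resolves these
two leaves with each other.
\end{description}

\Dlog\ is the class of problems decidable in polynomial time with
logarithmically many queries to an NP oracle. All reductions are
polynomial-time many-one reductions. We rely on two classical results.

\begin{enumerate}
\item The problem \textsc{parity(sat)} is \Dlog-hard \cite{wag87,wag90}:
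given formulae $\varphi_1,\dots,\varphi_r$, the last of which is
unsatisfiable, decide whether the least index of an unsatisfiable one
is odd.
\item Deciding the truth of a prenex quantified Boolean formula with a
matrix in clausal form is PSPACE-complete \cite{sm}.
\end{enumerate}

\subsection{Combining Families of Sets}

A set \emph{hits} a family $\cH$ of nonempty finite sets if it
intersects every member of $\cH$. Let $\tau(\cH)$ be the least size of a
hitting set, and call hitting sets of this size \emph{minimum}. The
next lemma is known even for vertex covers \cite{hsv}. Allowing sets of
any size makes its proof short.

\begin{lemma}
\label{hitting}
Given $\cH$ and $q\in\bigcup\cH$, it is \Dlog-hard to decide whether
some minimum hitting set of $\cH$ contains $q$.
\end{lemma}

\begin{proof}
Take an instance of \textsc{parity(sat)} whose first unsatisfiable
formula has index $j$. Repeat the last formula if necessary to make $r$
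even, and replace each $\varphi_i$ by a conjunction of variable-disjoint
copies of $\varphi_1,\dots,\varphi_i$. The unsatisfiable formulae are
now exactly $\varphi_j,\dots,\varphi_r$. By renaming and padding, let
each formula have its own $n$ variables.

Let $\cH_i$ consist of the sets $\{x,\neg x\}$ for these $n$ variables
and the sets $\gamma\cup\{z_i\}$ for the clauses $\gamma$ of
$\varphi_i$, where $z_i$ is new. A hitting set needs at least $n$
elements, and those with exactly $n$ are the models of $\varphi_i$. Any
total assignment together with $z_i$ is a hitting set. Hence
$\tau(\cH_i)$ is $n$ for $i<j$ and $n+1$ for $i\ge j$. With new
elements $p$ and $q$, put
\[
\cO=\{\{p\}\}\cup\bigcup_{i\text{ odd}}\cH_i,
\qquad
\cE=\{\{q\}\}\cup\bigcup_{i\text{ even}}\cH_i,
\]
and let $\cH=\{O\cup E\mid O\in\cO,\ E\in\cE\}$. A set hits $\cH$ if and
only if it hits $\cO$ or it hits $\cE$. Moreover, $\tau$ is additive
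over families that share no elements.

If $j$ is odd, then $\tau(\cE)=\tau(\cO)$. A minimum hitting set of
$\cE$ is then minimum for $\cH$, and it contains $q$. If $j$ is even,
then $\tau(\cE)=\tau(\cO)+1$. The minimum hitting sets of $\cH$ are then
those of $\cO$, and none contains $q$.
\end{proof}

\section{DPLL and Backtracking}
\label{dpll}

Fix an instance $(\cH,q)$ of the problem of Lemma~\ref{hitting}, and
write $\tau=\tau(\cH)$. List the members of $\cH$ as $S_1,\dots,S_m$,
\emph{with every member listed twice}.

\begin{definition}
The formula $F_\cH$ has variables $c_1,\dots,c_m$, and two variables
$v,v'$ for each element $v\in\bigcup\cH$. Its clauses are
\[
\begin{array}{ll}
v\vee v',\quad v\vee\neg v' & \text{for every element }v,\\[2pt]
\neg v\vee c_j & \text{for every }j\text{ and every }v\in S_j,\\[2pt]
\neg c_1\vee\dots\vee\neg c_m & \text{(the long clause).}
\end{array}
\]
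\end{definition}

The first two clauses force $v$ to be true, but unit propagation cannot
see this without branching. Thus each element of a hitting set costs
one node.

\begin{theorem}
\label{main}
OBV is \Dlog-hard for DPLL.
\end{theorem}

\begin{proof}
By Lemmas~\ref{conflict} and~\ref{hitting}, it suffices to show that $q$
is the root of a smallest conflict tree of $F_\cH$ if and only if $q$
lies in a minimum hitting set.

Given a hitting set $K$, branch on its elements in any order, always
continuing on the true side. Setting an element $v$ to false is a
conflict, because of $v\vee v'$ and $v\vee\neg v'$. Setting all of $K$
to true propagates every $c_j$ and falsifies the long clause. This is a
conflict tree of size $|K|$, and any element of $K$ can be its root.

Conversely, let $T$ be a conflict tree. Let the variables $v$ and $v'$
\emph{stand for} the element $v$, and let $c_j$ stand for some fixed
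element of $S_j$. Let $K$ be the set of elements that the labels on the
all-true branch of $T$ stand for. We claim that $K$ hits $\cH$.

Suppose that $K$ misses a set $S=S_j=S_k$, where $j\ne k$. Leave $c_j$,
$c_k$, and all $v,v'$ with $v\in S$ unassigned, and set every other
variable to true. This extends the assignment of the all-true branch.
It reduces the long clause to $\neg c_j\vee\neg c_k$, and every binary
clause is either satisfied or untouched. So it is stable, which
contradicts (\ref{stable}).

The size of $T$ is thus at least $|K|\ge\tau$. It follows that the
smallest conflict trees have size $\tau$, and that every element of a
minimum hitting set is the root of one. If $T$ has size $\tau$ and root
$q$, then $K$ is a minimum hitting set containing $q$.
\end{proof}

For backtracking we use the same formula, and count the variables that
any proof of its unsatisfiability must mention.

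\begin{lemma}
\label{core}
Every unsatisfiable $F'\subseteq F_\cH$ has at least $m+2\tau$
variables. If it has exactly that many and $q$ is among them, then $q$
lies in a minimum hitting set.
\end{lemma}

\begin{proof}
$F'$ contains the long clause, since otherwise the all-true assignment
satisfies it. Let $K$ be the set of elements $v$ such that both
$v\vee v'$ and $v\vee\neg v'$ are in $F'$. Suppose that $K$ misses some
$S_j$. Set $c_j$ and all $v\in S_j$ to false. For each such $v$, choose
$v'$ to satisfy the at most one clause of $F'$ in which it occurs. Set
all other variables to true. This satisfies $F'$, a contradiction.

So $K$ is a hitting set, and $F'$ mentions the $m+2|K|$ variables
$c_1,\dots,c_m$ and $v,v'$ for $v\in K$. If it has only $m+2\tau$
variables, then $K$ is minimum and these are all its variables.
\end{proof}

\begin{theorem}
OBV is \Dlog-hard for backtracking.
\end{theorem}

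\begin{proof}
Let $K$ be a minimum hitting set. Branch on its elements in any order
and then on $c_1,\dots,c_m$, always continuing on the true side. On the
false side of an element $v$, branch on $v'$, which falsifies a clause
either way. The false side of $c_j$ falsifies some $\neg v\vee c_j$, and
the last leaf falsifies the long clause. This is a BST of size
$m+2\tau$, and any element of $K$ can be its root.

In any BST, the clauses falsified at the leaves form an unsatisfiable
set $F'$, and every variable of $F'$ labels a node. By
Lemma~\ref{core}, the size is at least $m+2\tau$. If equality holds, the
labels are exactly the variables of $F'$, so the root can be $q$ only if
$q$ lies in a minimum hitting set. Lemma~\ref{hitting} completes the
proof.
\end{proof}

\section{Restricted-Branching DPLL}
\label{restricted}

When branching on the variables $c_j$ is forbidden, a similar formula
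can describe a game. A universal move is the value of a variable, and an
existential move is the choice of a variable to branch on.

Let $\Psi=\exists y_2\forall x_2\cdots\exists y_n\forall x_n\,\psi$,
where $\psi$ is a set of clauses. Dummy variables bring any prefix into
this form. We add a first round with new variables $y_1$ and $x_1$. Let
$S_1,\dots,S_m$ now denote the following sets of literals:
\[
S_i=\{x_i,\neg x_i\},\qquad S_{n+i}=\{y_i,\neg y_i\}
\qquad(1\le i\le n),
\]
followed by $\gamma\cup\{y_1\}$ for each clause $\gamma$ of $\psi$.

A \emph{position} of round $i$ is an assignment to exactly
$x_1,\dots,x_{i-1}$. The $n$ rounds have $2^n-1$ positions in all. A
\emph{strategy} selects a literal of $y_i$ at each position of each
round $i$. It is \emph{winning} if every total assignment $\alpha$ to
$x_1,\dots,x_n$, together with the literals selected at the positions
contained in $\alpha$, intersects every $S_j$. Every strategy that opens
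with $y_1$ is winning. A winning strategy that opens with $\neg y_1$
exists if and only if $\Psi$ is true.

\begin{definition}
For each literal $l$ of a variable $y_i$, let $[l]$ be a new variable,
called a selector. For each literal $l$ of a variable $x_i$, let
$[l]=l$. With further new variables $c_1,\dots,c_m,t$, the formula
$G_\Psi$ has the clauses
\[
\begin{array}{ll}
\neg[l]\vee c_j
  & \text{for every }j\text{ and every }l\in S_j,\\[2pt]
\neg c_1\vee\dots\vee\neg c_{i-1}\vee[l]\vee\pm t
  & \text{for every }i\text{ and }l\in\{y_i,\neg y_i\},\\[2pt]
\neg c_1\vee\dots\vee\neg c_m\vee\pm t,
\end{array}
\]
where $\pm t$ indicates two clauses, one with $t$ and one with $\neg t$.
The branching set $B$ consists of the variables $x_i$ and the selectors.
\end{definition}

Say that $\rho$ \emph{meets} $S_j$ if $[l]\in\rho$ for some $l\in S_j$.
For $i\le n$, meeting $S_i$ means assigning $x_i$.

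\begin{lemma}
\label{types}
An assignment $\rho$ to variables of $B$ is a conflict of $G_\Psi$ if
and only if
\begin{enumerate}
\item[(A)] it meets every $S_j$, or
\item[(B)] for some $i$, it assigns $x_1,\dots,x_{i-1}$ and sets $[y_i]$
or $[\neg y_i]$ to false.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma=\rho\cup\{c_j\mid\rho\text{ meets }S_j\}$. The added
literals follow by unit propagation. In cases (A) and (B),
$G_\Psi|\sigma$ contains the unit clauses $t$ and $\neg t$. Otherwise
$\sigma$ is stable: each clause $\neg[l]\vee c_j$ is satisfied or
untouched, and every other clause is satisfied or retains a literal
besides $\pm t$.
\end{proof}

In particular, every total assignment to $B$ is a conflict: it satisfies
(A) if all selectors are true, and (B) otherwise. So DPLL remains
complete on $G_\Psi$ when branching is restricted to $B$.

\begin{theorem}
\label{pspace}
OBV is PSPACE-complete for restricted-branching DPLL.
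\end{theorem}

\begin{proof}
By Lemma~\ref{conflict}, we may work with conflict trees. Put
$N=2^n+(2^n-1)$.

A winning strategy gives a conflict tree of $G_\Psi$ as follows. In
round $i$, branch on $[l]$, where $l$ is the literal selected at the
current position. The false side is a leaf of type (B). On the true
side, branch on $x_i$ and go on to the next round. After round $n$ we
are at a leaf of type (A). This tree has $N$ leaves, and its root is the
selector of the opening move.

Conversely, let $T$ be a conflict tree. For each total assignment
$\alpha$ to $x_1,\dots,x_n$, walk down $T$ according to $\alpha$, with
all selectors true. Let $Y(\alpha)$ be the set of literals whose
selectors occur on this walk. The walk must end in a leaf of type (A).
Hence $\alpha\cup Y(\alpha)$ intersects every $S_j$, and the leaf
assigns every $x_i$. This gives $2^n$ distinct leaves with no false
selector.

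Now let $l\in Y(\alpha)$ be a literal of $y_i$, and repeat the walk with
$[l]$ changed to false. The two walks agree until they reach $[l]$, so
$[l]$ is the unique false selector at the new leaf. This leaf assigns
$x_1,\dots,x_{i-1}$, whichever type it has. It therefore determines the
pair $(\alpha_{<i},l)$, where $\alpha_{<i}$ is the position of round $i$
contained in $\alpha$. If $P$ is the set of all pairs obtained in this
way, then $T$ has at least $2^n+|P|$ leaves.

Every position occurs in a pair of $P$, because every $Y(\alpha)$
intersects every $S_{n+i}$. So $T$ has at least $N$ leaves. If it has
exactly $N$, then every position occurs in exactly one pair, which means
that $P$ is a strategy. Its moves against $\alpha$ include $Y(\alpha)$,
so it is winning. If moreover the root of $T$ is $[\neg y_1]$, then $P$
opens with $\neg y_1$.

Since a winning strategy always exists, the smallest conflict trees have
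$N$ leaves. One of them has root $[\neg y_1]$ if and only if $\Psi$ is
true. This proves hardness.

For membership, take any formula and branching set, and let $s(\rho)$ be
the least size of a conflict tree below $\rho$. It is $0$ if $\rho$ is a
conflict. Otherwise it is the minimum of
$1+s(\rho\cup\{\neg x\})+s(\rho\cup\{x\})$ over the unassigned $x\in B$,
or $\infty$ if there is no such $x$. This recursion has depth at most
$|B|$, and its finite values are below $2^{|B|}$. It yields the optimal
size and the optimal roots in polynomial space.
\end{proof}

\begin{corollary}
For restricted-branching DPLL, OTS is also PSPACE-complete. In
particular, both OBV and OTS are \NPPP-hard under restricted branching.
\end{corollary}

\begin{proof}
Replace $S_{n+1}$ by $\{\neg y_1\}$, keeping both selectors of $y_1$. A
winning strategy now exists if and only if $\Psi$ is true. The
construction and the count above are unchanged, so this is equivalent to
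the existence of a conflict tree of size at most $N-1$. Membership was
shown above, and $\NPPP\subseteq\mathrm{PSPACE}$.
\end{proof}

\section{Regular Resolution}
\label{resolution}

ORP is shown to be NP-hard and coNP-hard in \cite{lib06}. The formula
$F_\cH$ of Section~\ref{dpll} gives a stronger bound with little extra
work.

\begin{theorem}
With size counted in resolution steps, ORP is \Dlog-hard.
\end{theorem}

\begin{proof}
We ask about the clauses $q\vee q'$ and $q\vee\neg q'$ of $F_\cH$.

Let $K$ be a minimum hitting set, and pick $v_j\in K\cap S_j$ for each
$j$. By minimality, every element of $K$ is picked. Resolving the long
clause with the clauses $\neg v_j\vee c_j$ in turn gives
$\bigvee_{v\in K}\neg v$. For each $v\in K$, resolve $v\vee v'$ with
$v\vee\neg v'$, and use the result to remove $\neg v$. This refutation
has $m+2\tau$ steps, all on different variables, so it is regular. It
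resolves the given pair if $q\in K$.

The leaves of any refutation form an unsatisfiable set $F'$. Each
variable of $F'$ is resolved upon at least once, since it does not occur
at the root. By Lemma~\ref{core}, there are at least $m+2\tau$ steps. By
the same lemma, a refutation of exactly this size can use the given pair
only if $q$ lies in a minimum hitting set. Lemma~\ref{hitting} completes
the proof.
\end{proof}

\section{Conclusions}
\label{conclusions}

All the hardness results of \cite{lib06} about optimal choices follow
from the two formulae $F_\cH$ and $G_\Psi$. The \Dlog\ bound no longer
depends on Urquhart's exponential lower bound, on the lemmas about
unions and sums of formulae, or on a simulation of backtracking by DPLL.
The bound for restricted branching no longer depends on rearranging
optimal trees, on formulae of prescribed tree size, or on a complete
problem for \NPPP. The bounds for restricted branching and for regular
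resolution have also become stronger.

Several of the ideas come from earlier work. Alekhnovich et
al.\ \cite{abmp} encode a monotone circuit by Horn clauses, so that
short refutations correspond to satisfying inputs with few ones. Our
$F_\cH$ is such an encoding of the hitting set condition, with the unit
clauses split and the sets repeated in order to control propagation.
Liberatore \cite{lib00} already disables propagation by duplicating
variables, and, as we recall it, his NP-hardness proof also starts from
a covering problem. Lemma~\ref{hitting} follows the approach of
Spakowski and Vogel \cite{sv} and of Hemaspaandra, Spakowski, and Vogel
\cite{hsv}, who compare two optima and turn the comparison into a
question of membership. The split into odd and even indices is also used
in \cite{lib06}. What we add for the \Dlog\ bound is the observation
that this membership question is exactly the question about the root of
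an optimal tree.

In Section~\ref{restricted}, the clauses $x_i\vee c_i$ and
$\neg x_i\vee c_i$, which detect that $x_i$ has a value, are taken from
\cite{lib06}. Simulating a quantified formula by a game of queries is a
known method. Loff and Milovanov \cite{lm} use it to prove
PSPACE-hardness for the decision tree depth of a function given by a
circuit. Here the measure is size, and it is the count of leaves that
enforces the order of the moves.

We have not reproved the results of \cite{lib06} on proof size for
unrestricted DPLL and for resolution. Nor do we determine the exact
complexity of unrestricted OBV, which is \Dlog-hard and lies in PSPACE.
On formulae whose optimal trees obey a fixed polynomial bound, as those
of $F_\cH$ do, binary search with an NP oracle finds the optimal size,
and one more query decides OBV. Theorem~\ref{main} is therefore the best
that such formulae can give, and going beyond \Dlog\ would require
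formulae with superpolynomial search trees.

\end{document}
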